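# Robustness, Aggregation, and the Announcement Premium

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a market of investors who fear misspecification prices announcements as one such investor would. Markets are complete and investors share a reference model. Preferences are recursive and discounted, with a variational criterion that is strictly increasing, averse to mean-preserving spreads, and strictly below the mean on risky prospects. A lone investor requires a nonnegative premium on assets that gain from good news. For *every* such criterion, we construct an economy in which two investors share the criterion and the discount factor, yet the premium is negative. Among economies whose later shocks are also ordered from bad to good, the premium is always nonnegative if and only if a representative investor always exists, and this holds if and only if the shared criterion is rank dependent. Two multiplier investors with suitable tastes and endowments can generate any positive announcement discount factor. Among identical multiplier investors with constant relative risk aversion, wealth inequality can reverse the premium unless utility is logarithmic. No reversal occurs when the announcement resolves all uncertainty.

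*Keywords*: aggregation, representative agent, robustness, misspecification, announcement premium. *JEL codes*: D51, D81, G12.

> *[T]he "representative" agent deserves a decent burial.* — Kirman (1992, p. 119)

## 1. Introduction

A large share of the equity premium is earned on days of scheduled macroeconomic announcements (Savor and Wilson, 2013). Consider a central bank that is about to publish its outlook. The news changes expected future consumption but leaves current aggregate consumption unchanged, so a representative investor with time-separable expected utility requires no compensation for it. Ai and Bansal (2018) show, under regularity conditions, that the premium on procyclical assets is always nonnegative exactly when her certainty equivalent is averse to mean-preserving spreads of continuation utility. They call this *generalized risk sensitivity*. Robust control is a leading example.

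Their theorem concerns one investor, which exposes it to Kirman's (1992) objection to representative agents. Mudekereza (2025, Section 7.2) takes up this objection. He aggregates a heterogeneous society into a misspecification-averse planner whose discount factor has the same form as that of Ai and Bansal's agent. The planner evaluates a single consumption stream, however, and the announcement reveals the state fully. Actual investors trade with one another, and uncertainty remains after the news. *Which concerns for misspecification survive aggregation by the market?*

We answer this question under conditions that favor aggregation. Markets are complete, everyone has the same reference model, and better news raises aggregate consumption at every future date and in every contingency. Preferences are recursive, with the strictly increasing and strictly averse variational criteria of Definition 1.

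- *Impossibility.* No such criterion guarantees a nonnegative premium. For each one, Theorem 1 finds two investors who both use it and who pay a premium to hold assets that gain from good news.
- *Possibility.* Suppose that later shocks, like the announcement, are ordered from bad to good. Theorem 2 shows that a shared criterion guarantees a nonnegative premium if and only if it guarantees a representative investor, and if and only if it is rank dependent. Multiplier and entropy-ball criteria fail this test.
- *Anything goes.* Theorem 3 shows that two multiplier investors can generate every positive announcement discount factor. Two dates and one binary shock suffice.
- *Inequality.* Theorem 4 gives all multiplier investors the same utility with constant relative risk aversion (CRRA). The premium is then guaranteed to be nonnegative if and only if utility is logarithmic.

Each reversal has the same source. Good news changes the future contingencies that one investor fears, and she bids consumption in those contingencies away from another. The second investor is worse off after good news, so his pessimism puts extra weight on it. If he is the marginal trader of current consumption, the premium is negative. Proposition 1 shows that this mechanism needs uncertainty after the announcement.

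— *Related Work*: Constantinides (1982) constructs a representative investor for complete markets with expected utility. Chateauneuf, Dana, and Tallon (2000) show that investors with a common convex capacity share risk as if they had a common prior. The sufficiency of rank dependence in Theorem 2 is a dynamic version of their argument; our contribution is its necessity. Wakai (2007), Strzalecki and Werner (2011), and Hara, Mukerji, Riedel, and Tallon study aggregation and risk sharing under ambiguity. Dumas, Uppal, and Wang (2000) and Anderson (2005) show that recursive and risk-sensitive preferences make Pareto weights stochastic. We show that these movements can overturn the sign of the announcement premium, which rules out every representative investor in our class, whatever her tastes or criterion. Ma, Stachurski, and Wu (2026) study risk-sensitive households in incomplete markets. Hill (2026), like Mudekereza (2025), aggregates beliefs for a collective decision.

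Theorem 3 is in the tradition of Sonnenschein (1973), Mantel (1974), and Debreu (1974). Kubler (2004) shows that general recursive utility has few testable implications. Here each investor alone has a sharp implication, and aggregation removes it. Our constructions recover utility functions from finitely many levels and slopes, as in Afriat (1967). That growth can hurt an agent is familiar from Bhagwati (1958) and Moulin and Thomson (1988).

— *Organization*: Section 2 sets up the model. Section 3 gives the impossibility result and Section 4 the characterization. Section 5 examines multiplier preferences, Section 6 turns to inequality, and Section 7 concludes. Appendix A contains the proofs.

## 2. Framework

### 2.1 Preliminaries

Dates are $t=0,\dots,T$, with $T\ge1$. An announcement $s\in\{1,\dots,N\}$ arrives just before date-0 consumption. At each date $t\ge1$, a shock $z_t\in\{1,\dots,M_t\}$ is observed. Under the common reference model $P$, the announcement and the shocks are independent and have full support. The announcement is *fully revealing* if $M_t=1$ for all $t$.

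A *node* is a history $\nu=(s,z_1,\dots,z_t)$, and $|\nu|=t$ is its date. A consumption plan assigns a positive number to each node. The aggregate endowment $e$ always satisfies

$$
e(s)\text{ is constant in }s,\qquad e(s,z_1,\dots,z_t)\text{ is strictly increasing in }s\text{ for }t\ge1. \tag{1}
$$

Thus a higher announcement is better news for every ranking that prefers more consumption to less.

### 2.2 Preferences

**Definition 1.** A *criterion* assigns to each finite-valued random variable $X$ a number $I[X]$ that depends only on its distribution. On every finite probability space with full support:

1. $I$ is concave and strictly increasing, $I[0]=0$, and $I[X+k]=I[X]+k$ for constants $k$;
2. $I[\mathbb E(X\mid\mathcal G)]\ge I[X]$ for every partition $\mathcal G$;
3. $I[X]<\mathbb E[X]$ whenever $X$ is not constant.

The first condition makes $I$ variational (Maccheroni, Marinacci, and Rustichini, 2006). The second is generalized risk sensitivity. The third says that the concern for misspecification is always present.

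**Example 1.** Let $R$ denote relative entropy, and let $\lambda,\eta\in(0,\infty)$. The *multiplier* criterion of Hansen and Sargent (2001) is

$$
I[X]=\min_q\{\mathbb E_q[X]+\lambda R(q\|P)\}=-\lambda\log\mathbb E\big[e^{-X/\lambda}\big].
$$

The *entropy-ball* criterion, built from the belief sets in Mudekereza (2025), is $I[X]=\min\{\mathbb E_q[X]:R(P\|q)\le\eta\}$.

An investor is a triple $(u,\beta,I)$. Here $\beta\in(0,1)$, and $u:(0,\infty)\to\mathbb R$ is smooth, with $u'>0>u''$, $u'(0+)=\infty$, and $u'(\infty)=0$. A consumption plan $c$ gives the *utility plan* $x=u(c)$. Continuation values satisfy $V(\nu)=x(\nu)$ at date $T$, and

$$
V(\nu)=x(\nu)+\beta I[V(\nu,\cdot)]\quad\text{for }|\nu|<T. \tag{2}
$$

Her utility before the announcement is $U(c)=I[V(\cdot)]$, where the criterion is applied to $s\mapsto V(s)$. The function $U$ is strictly increasing and strictly concave.

### 2.3 Equilibrium and Desiderata

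An *economy* consists of finitely many investors $(u_i,\beta_i,I_i)$ with positive endowments whose sum satisfies (1). It is an *$(I,\beta)$-economy* if they all have criterion $I$ and discount factor $\beta$.

Before the announcement, investors trade claims to consumption at every node. A unit at $\nu$ costs $P(\nu)\pi(\nu)$, where $\pi>0$. In an *equilibrium*, each investor maximizes utility within her budget and all markets clear. The *announcement stochastic discount factor* (A-SDF) is

$$
m(s)=\frac{\pi(s)}{\sum_{s'}P(s')\pi(s')}.
$$

An asset worth $Y(s)$ just after the announcement costs $\mathbb E[mY]$ just before it. Its *announcement premium* is $\mathbb E[Y]-\mathbb E[mY]$.

**Desideratum 1 (Nonnegative Premium).** In every equilibrium, every asset with nondecreasing $Y$ has a nonnegative premium.

**Desideratum 2 (Representative Investor).** Every equilibrium price system is also an equilibrium price system of some one-investor economy with the same reference model and aggregate endowment.

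Desideratum 2 is weak. The representative investor's utility, discount factor, and criterion may all depend on the equilibrium.

## 3. Part I: Aggregation and Impossibility

### 3.1 A Benchmark

**Proposition 1.** *If there is one investor, or if the announcement is fully revealing, then every equilibrium A-SDF is nonincreasing. Hence Desideratum 1 holds.*

The first case is Ai and Bansal's prediction. It shows that Desideratum 2 implies Desideratum 1. The second case allows utilities, discount factors, and criteria to differ arbitrarily. Under a common reference model, it gives a market counterpart to the decreasing discount factor of Mudekereza's planner.

### 3.2 Impossibility Result

When there are two announcements, we call them $L<H$.

**Theorem 1 (Impossibility).** *For every criterion $I$ and every $\beta\in(0,1)$, there is a two-investor $(I,\beta)$-economy with two equally likely announcements whose unique equilibrium A-SDF satisfies $m(H)>m(L)$. Every asset with $Y(H)>Y(L)$ then has a strictly negative premium, and both desiderata fail.*

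*If $I$ is positively homogeneous, the economy can be chosen so that $m$ is arbitrarily close to the one-investor A-SDF with its two values exchanged.*

The horizon in the construction depends on $I$ and $\beta$.

— *Interpretation*: Either investor, left alone with the aggregate endowment, would require a premium to hold an asset that gains when the central bank's outlook is good. Together they pay a premium to hold it. The positively homogeneous criteria are the maxmin criteria, including entropy balls. For them, the reversal can be almost as large as the original premium.

## 4. Part II: Aggregation and Possibility

The proof of Theorem 1 uses shocks that raise consumption at one date and lower it at the next. Investors with different tastes may rank such shocks differently. We now exclude them.

**Definition 2.** An economy is *monotone* if, for every $t\ge1$, $e(s,z_1,\dots,z_t)$ is nondecreasing in each shock and strictly increasing in $z_t$.

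**Definition 3.** A criterion is *rank dependent* if, for every full-support distribution on $\{1,\dots,M\}$ and every $M$, it is linear on the cone $\{X:X(1)\le\dots\le X(M)\}$.

These are the criteria that integrate $X$ against a distortion of its distribution function, as in Yaari (1987). The worst-case model depends on the order of the outcomes and ignores the distances between them.

**Theorem 2 (Characterization).** *Fix a criterion $I$ and $\beta\in(0,1)$. The following are equivalent:*

1. *Every monotone $(I,\beta)$-economy satisfies Desideratum 1.*
2. *Every monotone $(I,\beta)$-economy satisfies Desideratum 2.*
3. *$I$ is rank dependent.*

*The equivalence also holds when statements 1 and 2 are restricted to two investors. Under statement 3, the representative investor can be given the same $I$ and $\beta$.*

Neither criterion in Example 1 is rank dependent, since with three outcomes their worst-case models vary with the spacing of the outcomes. Both therefore fail even in monotone economies.

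**Remark 1.** Hansen and Sargent's constraint criterion uses the ball $R(q\|P)\le\eta$. It is not strictly increasing everywhere, so Definition 1 excludes it. If $0<\eta<\log2$, however, its worst case at any vector of distinct, equally likely outcomes is a positive exponential tilt. With three equally likely shocks, Appendix A.3 needs positivity only at such vectors. The construction therefore also gives this criterion a monotone economy and an equilibrium with a negative premium.

## 5. Part III: Robustness vs. Aggregation

### 5.1 Anything Goes

For multiplier preferences, aggregation removes every restriction on the A-SDF.

**Theorem 3.** *Let $I$ be a multiplier criterion and $\beta\in(0,1)$. Fix any full-support distribution of announcements and any positive function $m$ with $\mathbb E[m]=1$. There is a monotone two-investor $(I,\beta)$-economy with $T=1$ and $M_1=2$ whose unique equilibrium A-SDF is $m$.*

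The construction chooses the utilities, the endowments, and the distribution of the binary shock. Both investors have the same reference model and the same $\lambda$.

### 5.2 Discussion of the Mechanism

Let $T=1$, and write $J(s)=I[x(s,\cdot)]$ for a multiplier investor's certainty equivalent of future utility. Her worst-case density at $(s,z)$ is proportional to

$$
\exp\left(\frac{-x(s)-x(s,z)+(1-\beta)J(s)}{\lambda}\right).
$$

Suppose that better news raises her consumption in a boom. Then $J(s)$ rises. Holding her other consumption fixed, she now puts *more* weight on a slump following that news. The term $(1-\beta)J(s)$ is also the source of her preference for early resolution of uncertainty (see Strzalecki, 2013). With one investor, the added weight changes only the price of consumption in the slump. With two, it reallocates that consumption and can turn good aggregate news into bad news for her trading partner.

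## 6. Application: Wealth Inequality

The utilities constructed so far may have sharply varying curvature. The next result uses one standard utility for everybody: $u(c)=c^{1-\gamma}/(1-\gamma)$ with $\gamma>0$, interpreted as $\log c$ when $\gamma=1$.

**Theorem 4.** *Fix a multiplier criterion $I$, $\beta\in(0,1)$, and $\gamma>0$. Every economy whose investors all have preferences $(u,\beta,I)$ satisfies Desideratum 1 if and only if $\gamma=1$. The same holds for Desideratum 2. If $\gamma\ne1$, both fail in a monotone economy with $T=1$, one binary shock, and two wealth classes.*

— *Interpretation*: With logarithmic utility, preferences are homothetic and wealth only scales an investor's plan. Otherwise, wealth changes the size of her utility gains and losses relative to $\lambda$. Rich and poor investors then act on different worst-case models even though their preferences are identical.

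## 7. Discussion and Conclusion

Generalized risk sensitivity signs the announcement premium for one investor. It also does so for a heterogeneous market when the announcement resolves all uncertainty. Once uncertainty remains, no criterion in Definition 1 guarantees the sign. Ordering the remaining shocks restores the guarantee exactly for shared rank-dependent criteria.

Our counterexamples are constructed rather than calibrated, and they do not say that reversals are common in data. They show that a robust-control explanation of the premium needs restrictions on tastes, wealth, or endowments, in addition to a concern for misspecification.

## Appendix A: Proofs

### A.1 Preliminaries

Call $b$ a *supergradient* of $I$ at $X$ if $I[Y]\le I[X]+\mathbb E[b(Y-X)]$ for all $Y$. Gradients are also written as densities. Definition 1.1 gives $b>0$ and $\mathbb E[b]=1$. Take $Y=\mathbb E(X\mid\mathcal G)$, where $\mathcal G$ pools only $z$ and $z'$. Definition 1.2 then gives

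$$
X(z)>X(z')\ \Longrightarrow\ b(z)\le b(z'). \tag{3}
$$

We use two standard facts. A finite concave function is differentiable almost everywhere. At a point of differentiability, supergradients at nearby points converge to the gradient.

A *distortion* of a utility plan is a function $w$ on nodes with two properties. First, $s\mapsto w(s)$ is a supergradient of $I$ at $s\mapsto V(s)$. Second, $w(\nu,z)=w(\nu)b_\nu(z)$, where $b_\nu$ is a supergradient at $V(\nu,\cdot)$.

**Lemma 1.** *A plan $c$ is optimal among plans costing no more than $c$ if and only if, for some $\mu>0$ and some distortion $w$ of $u(c)$,*

$$
\pi(\nu)=\mu\beta^{|\nu|}w(\nu)u'(c(\nu))\quad\text{for all }\nu. \tag{4}
$$

*In that case, $c$ maximizes $\mu U$ minus expenditure.*

*Proof.* Let $g$ be concave and nondecreasing, and let $f_1,\dots,f_k$ be concave. The supergradients of $g(f_1,\dots,f_k)$ are exactly the sums $\sum_j\rho_j\sigma_j$, where $\rho$ is a supergradient of $g$ and $\sigma_j$ is one of $f_j$ (Hiriart-Urruty and Lemaréchal, 1993, Section VI.4.3). Applying this rule to (2), the Euclidean supergradients of $U$ are the vectors with entries $P(\nu)\beta^{|\nu|}w(\nu)u'(c(\nu))$. Equation (4) is therefore the Kuhn–Tucker condition of a concave program. ∎

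The next lemma lets us choose utility plans first and utility functions afterwards. The number $k_i(\nu)$ will be the marginal consumption cost of utility.

**Lemma 2.** *Fix $I$, $\beta$, and $\pi>0$. For $i=1,2$, let $x_i$ be a utility plan with distinct values, let $w_i$ be a distortion of it, and let $\mu_i>0$. Suppose that*

$$
k_i(\nu):=\mu_i\beta^{|\nu|}w_i(\nu)/\pi(\nu)
$$

*orders the nodes strictly in the same way as $x_i$. Put $c_i=1$ at the lowest node. For consecutive nodes $\nu,\nu'$ in this order, choose any slope $\kappa\in(k_i(\nu),k_i(\nu'))$ and put*

$$
c_i(\nu')-c_i(\nu)=\kappa\,(x_i(\nu')-x_i(\nu)).
$$

*Then there are admissible utilities with $u_i(c_i)=x_i$ such that, with endowments $c_i$, prices $\pi$ support an equilibrium without trade. If $I$ is differentiable at $s\mapsto V_1(s)$, the equilibrium A-SDF is unique.*

*Proof.* We need $u_i'(c_i(\nu))=1/k_i(\nu)$, and $u_i'$ must average $1/\kappa$ between consecutive consumption levels. Each required average lies strictly between the required endpoint values. Hence there is a smooth positive function $u_i'$ with negative derivative that meets these conditions and has limits $\infty$ and $0$ at the ends of $(0,\infty)$. Integrate it, choosing the constant so that $u_i(c_i)=x_i$. Lemma 1 gives the equilibrium.

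The endowment allocation is thus Pareto efficient. In any equilibrium, each investor gets at least her endowment utility. If that equilibrium had a different allocation, the midpoint of the two allocations would be a Pareto improvement, by strict concavity. So the allocation is unique. By (4), $m(s)$ is proportional to $w_1(s)u_1'(c_1(s))$, which is unique under differentiability. ∎

### A.2 Proof of Proposition 1

With one investor, (1) and (4) give $m(s)=w(s)$, and $V(s)$ is strictly increasing. Apply (3).

Now let the announcement be fully revealing, and fix $s<s'$. Let $\rho_t$ be the ratio of $\pi$ after $s'$ to $\pi$ after $s$ at date $t$, and put $\omega_i=w_i(s')/w_i(s)$. Distortions are constant over time, so (4) gives

$$
\rho_t=\omega_i\,\frac{u_i'(c_{it}(s'))}{u_i'(c_{it}(s))}\quad\text{for all }i,t.
$$

Choose $j$ with the largest $\omega_j$. By (1), at each date some investor consumes weakly more after $s'$, and strictly more if $t\ge1$. Hence $\rho_0\le\omega_j$, and $\rho_t<\omega_j$ for $t\ge1$. Investor $j$ therefore consumes weakly more after $s'$ at date 0 and strictly more later. So $V_j(s')>V_j(s)$, and (3) yields $\rho_0\le\omega_j\le1$.

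In both cases $m$ is nonincreasing, so its covariance with any nondecreasing $Y$ is nonpositive. ∎

### A.3 The Main Construction

The following proposition proves Theorem 1 and the necessity part of Theorem 2.

**Proposition 2.** *The economy described in Theorem 1 exists. If $I$ is not rank dependent, it can be chosen to be monotone.*

*Proof.* Investor 2 will gain from good news and investor 1 will lose.

*Step 1: The announcement.* For two equally likely announcements, write

$$
I[V]=V(L)+\psi(D),\qquad D=V(H)-V(L).
$$

We call $D$ the *gap*. The function $\psi$ is concave, with $\psi(0)=0$ and $\psi(D)<D/2$ for $D\ne0$. The supergradients at $V$ are $(a(L),a(H))=(2-2d,2d)$, where $d\in\partial\psi(D)\subset(0,1)$. Since $0\le\psi(D)-dD$,

$$
D>0\Rightarrow a(H)<1<a(L),\qquad D<0\Rightarrow a(L)<1<a(H). \tag{5}
$$

Let $a^D$ be the supergradient given by the left derivative of $\psi$ at $D$. Supergradients at gaps $D'\uparrow D$ converge to $a^D$. The ratio $\omega(D)=a^D(H)/a^D(L)$ is positive, finite, and nonincreasing in $D$.

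*Step 2: The shocks.* We choose a distribution on $\{1,\dots,M\}$ and vectors $x^L,x^H$ with $x^L<x^H$ in every coordinate. The criterion must be differentiable at both, with gradients $b^L\ne b^H$. We also choose a constant $B\ge0$.

*Case A: $I$ is not rank dependent.* For some distribution, $I$ is not affine on the open cone $\{X(1)<\dots<X(M)\}$. Otherwise, continuity and $I[0]=0$ would make it linear on every closed cone. The open cone is connected, so it has a point $\bar x$ with no neighborhood on which $I$ is affine.

A Lipschitz function whose gradient is constant almost everywhere on a ball is affine there. So for every $\delta>0$, two points within sup-distance $\delta$ of $\bar x$ have different gradients. Take one as $x^L$. Add the constant $3\delta$ to the other, which preserves its gradient, to obtain $x^H$. For small $\delta$,

$$
x^L(1)<x^H(1)<x^L(2)<\dots<x^L(M)<x^H(M). \tag{6}
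$$

Set $B=0$.

*Case B: $I$ is rank dependent.* Take two equally likely outcomes and a gap $D>0$ at which $\psi$ is differentiable. Put $x^L=(0,D)$ and $x^H=(3D,2D)$. Their gradients differ by (5). The constant $B$ will be large.

In both cases, $\mathbb E[b^L]=\mathbb E[b^H]=1$, so $b^H(z^*)>b^L(z^*)$ for some $z^*$. Put $\bar D=\max_z(x^H(z)-x^L(z))/(1-\beta)$, and choose $T\ge2$ with

$$
\left(\frac{b^H(z^*)}{b^L(z^*)}\right)^{T-1}>\frac{\omega(0)}{\omega(\bar D)}. \tag{7}
$$

Let $z_1,\dots,z_{T-1}$ have the chosen distribution. Let $z_T\equiv1$, and set $z_0=0$.

*Step 3: Base plans.* For $h=(z_1,\dots,z_t)$ with $t\ge1$, define

$$
y(s,h)=Ct+x^s(z_t)+B(z_t-z_{t-1}/\beta),
$$

and put $y(s)=0$ at date 0. Backward induction shows that the continuation value at date $t\ge1$ is $x^s(z_t)-Bz_{t-1}/\beta$ plus a term that depends only on $(s,t)$. At each nontrivial shock, the criterion is therefore applied to $x^s$ plus a constant. The product of the gradients along $h$ is

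$$
W^s(h)=\prod_{1\le\tau\le\min(t,T-1)}b^s(z_\tau).
$$

The gap of $y$ is

$$
\sum_{t=1}^{T-1}\beta^t\big(I[x^H]-I[x^L]\big)+\beta^T\big(x^H(1)-x^L(1)\big)\in(0,\bar D).
$$

Thus the gap stays bounded as $T$ grows, while the change in worst-case beliefs compounds.

Group the nodes of dates $t\ge1$ into *cells* according to $(t,z_t,Bz_{t-1})$. On each cell, $y$ takes two values, one for each announcement. We can make the intervals spanned by these pairs positive and pairwise disjoint. Within a date, disjointness follows from (6) in Case A. In Case B it holds for large $B$, because $\beta<1$ makes $z_t-z_{t-1}/\beta$ differ across the cells of a date. A large $C$ then separates the dates and gives positivity. Number the cells $1,2,\dots$ in increasing order.

For $t\ge1$, define

$$
y_1(s,h)=y(L,h),\qquad y_2(s,h)=y(s,h)+\sigma\sum_{1\le\tau<t}M^\tau z_\tau,
$$

and let both be zero at date 0. The plan $y_1$ is constant on each cell and has gap zero. For small $\sigma>0$, the plan $y_2$ takes distinct values at future nodes, preserves the order of the cells, and has a gap $D_2\in(0,\bar D)$. At future nodes, it is strictly increasing in $s$. In Case A it is also strictly increasing in every shock.

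Select supergradients for $y_2$ after the announcement, and let $W_2(s,h)$ be their product along $h$. As $\sigma\to0$, we have $W_2(s,h)\to W^s(h)$. Define

$$
w_1^0(s,h)=a^0(s)W^L(h),\qquad w_2^0(s,h)=a^{D_2}(s)W_2(s,h),\qquad Q=w_1^0/w_2^0.
$$

Let $h^*=(z^*,\dots,z^*,1)$ have length $T$. For every $h$, as $\sigma\to0$,

$$
\frac{Q(H,h^*)}{Q(L,h)}\le\frac{\omega(0)}{\omega(\bar D)}\left(\frac{b^L(z^*)}{b^H(z^*)}\right)^{T-1}(1+o(1)).
$$

By (7), we can fix $\sigma$ so that

$$
Q(H,h^*)<Q(L,h)\quad\text{for all }h. \tag{8}
$$

*Step 4: Future prices.* For $\nu$ in cell $j$, put

$$
k_2^0(\nu)=\Lambda^j(1+\theta(\nu)),\qquad k_1^0(\nu)=Q(\nu)k_2^0(\nu),\qquad \pi(\nu)=\beta^{|\nu|}w_2^0(\nu)/k_2^0(\nu).
$$

Then $k_i^0=\beta^{|\nu|}w_i^0/\pi$ for both investors. Choose the numbers $\theta(\nu)>0$ to increase strictly with $y_2(\nu)$, and perturb them if necessary so that $k_1^0$ has distinct values within each cell. By (8), they can be taken so small that the node $\nu^*$ minimizing $k_1^0$ in the cell of $(H,h^*)$ follows announcement $H$. Finally, take $\Lambda$ so large that both $k_i^0$ increase from each cell to the next and exceed $2/a^0(L)$.

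*Step 5: Investor 1 loses from good news.* Choose $\xi$ on future nodes so that it orders each cell strictly as $k_1^0$ does, with $\xi(\nu^*)=-1$. Its other values can be taken so close to zero that

$$
\Gamma:=\sum_h\beta^{|h|}P(h)W^L(h)\big(\xi(H,h)-\xi(L,h)\big)<0,
$$

where $|h|$ is the length of $h$. For $\varepsilon>0$, set $x_1=y_1+\varepsilon\xi$ and $x_2=y_2$ at future nodes. At date 0, set

$$
x_1(L)=x_2(L)=0,\qquad x_1(H)=\varepsilon^2,\qquad x_2(H)=-\varepsilon^2.
$$

The values $V(L)$ and $V(H)$ are differentiable in the utility plan at $y_1$. Investor 1's gap is therefore $\varepsilon\Gamma+o(\varepsilon)$, which is negative for small $\varepsilon$. Investor 2's gap is $D_2-\varepsilon^2>0$. Both gaps approach their limits from below.

Choose distortions $w_i$ of $x_i$, keeping $W_2$ for investor 2 after the announcement. Then $w_i\to w_i^0$ at future nodes as $\varepsilon\downarrow0$. With $\mu_1=\mu_2=1$, it follows that $k_i\to k_i^0$. Hence, for small $\varepsilon$, $k_i$ and $x_i$ order the future nodes in the same strict way.

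*Step 6: Date 0 and market clearing.* Fix $\alpha\in(0,1)$, and put

$$
\pi(s)=m(s)=1-\alpha+\alpha w_1(s).
$$

By (5), $m(L)<1<m(H)$, and

$$
k_1(L)<1<k_1(H),\qquad k_2(H)<1<k_2(L).
$$

These orders agree with those of $x_1$ and $x_2$. All four numbers are at most $2/w_1(L)$, which tends to $2/a^0(L)$. So for small $\varepsilon$, the date-0 nodes lie below all future nodes in both $k_i$ and $x_i$.

Apply Lemma 2, using slope $1$ between the date-0 nodes and the midpoint of the permitted interval elsewhere. Aggregate date-0 consumption is $2+\varepsilon^2$ after either announcement.

Both investors' consumption increases from cell to cell. Within a cell, investor 1's consumption varies by $O(\varepsilon)$, whereas the differences in investor 2's consumption stay bounded away from zero. For small $\varepsilon$, aggregate consumption therefore orders future nodes as $y_2$ does. This proves (1), and it proves monotonicity in Case A.

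Investor 1's gap is continuous in $\varepsilon$, negative for small $\varepsilon$, and tends to zero. We can thus choose a small $\varepsilon$ at which it avoids the countably many kinks of $\psi$. Lemma 2 then makes $m$ unique.

If $I$ is positively homogeneous, $\psi$ is linear on each half-line. By symmetry, $(w_1(L),w_1(H))$ is then the one-investor A-SDF with its values exchanged. Taking $\alpha$ close to $1$ proves the last claim of Theorem 1. ∎

### A.4 Proof of Theorem 2

Statement 2 implies statement 1 by Proposition 1. Statement 1, even for two investors, implies statement 3 by Proposition 2.

Suppose that $I$ is rank dependent. For the announcement and for each shock, there is a density $b^*$ with $I[X]=\mathbb E[b^*X]$ for nondecreasing $X$. It is the gradient at every strictly increasing $X$, so $I[Y]\le\mathbb E[b^*Y]$ for all $Y$. Let $w^*$ be the product of these densities along a history. By (2),

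$$
U_i(c)\le\sum_\nu P(\nu)\beta^{|\nu|}w^*(\nu)u_i(c(\nu)). \tag{9}
$$

Take an equilibrium of a monotone economy. By Lemma 1, its allocation maximizes $\sum_i\mu_iU_i$ over feasible allocations, for some $\mu_i>0$. Define

$$
u_0(r)=\max\Big\{\sum_i\mu_iu_i(r_i):\ r_i>0,\ \sum_ir_i=r\Big\}.
$$

The maximizers $f_i(r)$ satisfy $\mu_iu_i'(f_i(r))=u_0'(r)$. They are strictly increasing, and $u_0$ is an admissible utility.

Under the plan $f_i(e)$, backward induction shows that continuation values are nondecreasing in all shocks. They are strictly increasing in the announcement and in the latest shock. Hence (9) holds with equality, and $w^*$ is the only distortion of this plan. The same is true of $u_0(e)$.

The allocation $(f_i(e))_i$ maximizes the weighted sum of the right sides of (9), node by node. It therefore maximizes $\sum_i\mu_iU_i$, and by strict concavity it is the equilibrium allocation. Equation (4) now gives $\pi(\nu)=\beta^{|\nu|}w^*(\nu)u_0'(e(\nu))$. By Lemma 1, these prices support $e$ for the investor $(u_0,\beta,I)$. ∎

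### A.5 Proof of Theorem 3

Rescaling utilities lets us take $\lambda=1$. With $J(s)=I[x(s,\cdot)]$, the unique distortion satisfies

$$
w(s)\propto e^{-x(s)-\beta J(s)},\qquad w(s,z)=w(s)e^{J(s)-x(s,z)}.
$$

Write $\Delta$ for the change from $s$ to $s+1$. Choose $K>0$ with $|\Delta\log m|<K$ for every $s<N$. Choose $\ell$ with $\beta\ell>K$ and $(1-\beta)\ell>K+3$. Let $p=P(z=1)$. For now, set date-0 utilities to zero, and define

$$
\begin{aligned}
x_1(s,1)&=C-Ks/\beta, & x_1(s,2)&=C+G+s,\\
x_2(s,1)&=C+s, & x_2(s,2)&=C+N+\ell s,
\end{aligned}
$$

where $C>KN/\beta$ and $G>0$.

As $p\to0$, we have $J_2(s)\to x_2(s,2)$. For fixed $p$, as $G\to\infty$, we have $J_1(s)\to x_1(s,1)-\log p$. Choosing first $p$ small and then $G$ large makes the following approximations as accurate as we wish:

$$
\begin{aligned}
\Delta\log w_1(s)&\approx K, & \Delta\log w_1(s,1)&\approx K,\\
\Delta\log w_2(s)&\approx-\beta\ell, & \Delta\log w_2(s,1)&\approx(1-\beta)\ell-1.
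\end{aligned}
$$

Set

$$
\pi(s)=m(s),\qquad \pi(s,1)=\Lambda^{-1}e^{(K+1)s},\qquad \pi(s,2)=\Lambda^{-1-s}.
$$

At date 0, $k_1$ is strictly increasing in $s$ and $k_2$ is strictly decreasing. At $z=1$, $k_1$ is strictly decreasing and $k_2$ is strictly increasing. For large $\Lambda$, both are strictly increasing at $z=2$. Moreover, each $k_i$ then places all date-0 nodes below all nodes with $z=1$, and those below all nodes with $z=2$. Thus $k_i$ and $x_i$ order the date-1 nodes identically, for any $\mu_i>0$.

Use midpoint slopes between date-1 nodes, and take $\mu_2=1$. Investor 1's consumption differences are proportional to $\mu_1$. Fix $\mu_1$ so small that investor 2's gains at $z=1$ exceed investor 1's losses. Aggregate date-1 consumption is then strictly increasing in both $s$ and $z$.

It remains to separate the date-0 utilities. Fix $\kappa_i(s)$ strictly between $k_i(s)$ and $k_i(s+1)$. Keep $x_i(1)=0$, and put

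$$
\Delta x_1(s)=\varepsilon/\kappa_1(s),\qquad \Delta x_2(s)=-\varepsilon/\kappa_2(s).
$$

Distortions are continuous in $\varepsilon$. For small $\varepsilon>0$, all the strict orders persist and all the chosen slopes remain permitted. Now $k_i$ and $x_i$ order all nodes identically, so Lemma 2 applies. With slopes $\kappa_i(s)$, each step in $s$ transfers exactly $\varepsilon$ of date-0 consumption from investor 2 to investor 1. Hence (1) holds, the economy is monotone, and its unique A-SDF is $m$. ∎

### A.6 Proof of Theorem 4

If $\gamma=1$, scaling a plan adds to $U$ a constant that does not depend on the plan. The common preference is homothetic and strictly convex, so equilibrium plans are proportional to $e$. The same prices then support $e$ for one investor. Both desiderata follow.

Let $\gamma\ne1$, and absorb $1/\lambda$ into $u$. Take $T=1$ and a binary shock.

*Step 1: Reduction to a matrix inequality.* After an announcement, a plan is a bundle $c=(c_0,c_1,c_2)$, listing consumption at date 0 and after each shock. Let $V(c)$ be its value, and put $F=-e^{-V}$. The utility $U$ is an increasing transformation of $\mathbb E[F(c(s))]$. Hence plans satisfying

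$$
\mu_i\nabla F(c^i(s))=q(s)\quad\text{for all }i,s \tag{10}
$$

form an equilibrium when taken as endowments, with $m(s)\propto q_0(s)$.

The Hessian of $F$ is $-e^{-V}\mathbf K$, where $\mathbf K=\nabla V\nabla V^\top-\nabla^2V$ is positive definite. Suppose that two bundles $c^1,c^2$ have proportional gradients, and assign $n_i$ investors to $c^i$. Choose $\mu_i$ so that (10) holds after announcement $L$. By the inverse function theorem, (10) can be solved for every nearby aggregate endowment, and

$$
dq=-\kappa\,\big(\mathbf K(c^2)^{-1}+\theta\,\mathbf K(c^1)^{-1}\big)^{-1}de. \tag{11}
$$

Here $\kappa>0$, and $\theta$ is a fixed positive multiple of $n_1/n_2$.

It suffices to make the $(0,2)$ entry of the inverse matrix in (11) negative for some $\theta>0$. This condition is open, so integers $n_1,n_2$ can meet it. For small $\delta>0$, a small endowment change in direction $(0,\delta,1)$ then raises $q_0$. Assigning the changed endowment to announcement $H$ gives (1) and $m(H)>m(L)$.

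Write $g_j=u'(c_j)$, $A_j=\gamma/c_j$, and $V_j=\partial V/\partial c_j$. Let $r$ be the worst-case probability of $z=2$. Direct differentiation gives

$$
\nabla V=(g_0,\ \beta(1-r)g_1,\ \beta rg_2),
$$

$$
\mathbf K=\nabla V\nabla V^\top+\operatorname{diag}(A_jV_j)+\beta r(1-r)\zeta\zeta^\top,\qquad \zeta=(0,g_1,-g_2). \tag{12}
$$

Let $\varrho=V_0/(V_1+V_2)$ be the gross interest rate. Put $v=(1,-\varrho,-\varrho)$, so that $\nabla V\cdot v=0$.

*Step 2: Class 2.* The ratio $A_j/g_j=\lambda\gamma c_j^{\gamma-1}$ takes every positive value. Fix $c_0,c_1$ with

$$
A_1/g_1<(1-\beta)A_0/g_0. \tag{13}
$$

Let $c_2\to\infty$, and adjust the distribution of the shock so that $r\to0$. Then $g_2,A_2\to0$ and $\varrho\to g_0/(\beta g_1)$. Equation (12) gives

$$
\mathbf K_{02}=g_0V_2,\qquad (\mathbf Kv)_0=A_0g_0,
$$

$$
\frac{(\mathbf Kv)_2}{V_2}=\varrho\big[(1-r)(g_1-g_2)-A_2\big]\to\frac{g_0}{\beta},\qquad v^\top\mathbf Kv\to A_0g_0+\frac{g_0^2A_1}{\beta g_1}.
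$$

Consequently, by (13),

$$
\frac{\mathbf K_{02}\,v^\top\mathbf Kv-(\mathbf Kv)_0(\mathbf Kv)_2}{V_2}\ \longrightarrow\ \frac{g_0^3}{\beta}\left[\frac{A_1}{g_1}-(1-\beta)\frac{A_0}{g_0}\right]<0.
$$

Fix a shock distribution and a bundle $c^2$, with $c^2_2>c^2_1$, for which the left side is negative. This also fixes $\varrho$ and $v$. For $\mathbf K=\mathbf K(c^2)$, the matrix

$$
(\mathbf K^{-1}+\vartheta vv^\top)^{-1}=\mathbf K-\frac{\vartheta\,\mathbf Kvv^\top\mathbf K}{1+\vartheta\,v^\top\mathbf Kv} \tag{14}
$$

has a negative $(0,2)$ entry when $\vartheta$ is large. Fix such a $\vartheta$.

*Step 3: Class 1.* We now find bundles with gradient proportional to $\nabla V(c^2)$ for which a positive multiple of $\mathbf K^{-1}$ approaches $vv^\top$. Let $c_1$ vary so that $c_1^{1-\gamma}\to\infty$.

Matching $V_2/V_1$ requires

$$
u(c_2)-u(c_1)+\gamma\log(c_2/c_1)
$$

to equal its value at $c^2$, which is positive. This determines a unique $c_2>c_1$. Since $u(c_2)-u(c_1)=c_1^{1-\gamma}\big(u(c_2/c_1)-u(1)\big)$ stays bounded, $c_2/c_1\to1$. It follows that $r$ tends to some $\bar r\in(0,1)$. Matching the interest rate determines $c_0$, and $g_0/g_1\to\beta\varrho$.

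All ratios $A_j/g_j$ tend to zero. By (12), $\mathbf K/g_1^2$ converges to a sum of two positive semidefinite rank-one matrices, generated by $(\varrho,1-\bar r,\bar r)$ and $(0,1,-1)$. The kernel of this limit is spanned by $v$. Therefore

$$
\frac{\mathbf K^{-1}}{\operatorname{tr}\mathbf K^{-1}}\to\frac{vv^\top}{|v|^2}.
$$

Take $c^1$ far along this sequence, and choose $\theta$ so that $\theta\mathbf K(c^1)^{-1}$ is close to $\vartheta vv^\top$. By (14), the required entry in (11) is negative. Both classes consume more at $z=2$ than at $z=1$, so the economy is monotone when the endowment change is small. Desideratum 1 fails, and hence so does Desideratum 2. ∎

## References

Afriat, S. (1967). The construction of utility functions from expenditure data. *International Economic Review* 8.

Ai, H., and R. Bansal (2018). Risk preferences and the macroeconomic announcement premium. *Econometrica* 86.

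Anderson, E. (2005). The dynamics of risk-sensitive allocations. *Journal of Economic Theory* 125.

Bhagwati, J. (1958). Immiserizing growth: A geometrical note. *Review of Economic Studies* 25.

Chateauneuf, A., R.-A. Dana, and J.-M. Tallon (2000). Optimal risk-sharing rules and equilibria with Choquet-expected-utility. *Journal of Mathematical Economics* 34.

Constantinides, G. (1982). Intertemporal asset pricing with heterogeneous consumers and without demand aggregation. *Journal of Business* 55.

Debreu, G. (1974). Excess demand functions. *Journal of Mathematical Economics* 1.

Dumas, B., R. Uppal, and T. Wang (2000). Efficient intertemporal allocations with recursive utility. *Journal of Economic Theory* 93.

Hansen, L., and T. Sargent (2001). Robust control and model uncertainty. *American Economic Review* 91.

Hara, C., S. Mukerji, F. Riedel, and J.-M. Tallon. Sharing model uncertainty. Working paper.

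Hill, B. (2026). Confidence, aggregation and decision. Working paper, HEC Paris.

Hiriart-Urruty, J.-B., and C. Lemaréchal (1993). *Convex Analysis and Minimization Algorithms I*. Springer.

Kirman, A. (1992). Whom or what does the representative individual represent? *Journal of Economic Perspectives* 6.

Kubler, F. (2004). Is intertemporal choice theory testable? *Journal of Mathematical Economics* 40.

Ma, Q., J. Stachurski, and B. Wu (2026). Risk sensitivity and stationary equilibrium in incomplete markets. arXiv:2610.30956.

Maccheroni, F., M. Marinacci, and A. Rustichini (2006). Ambiguity aversion, robustness, and the variational representation of preferences. *Econometrica* 74.

Mantel, R. (1974). On the characterization of aggregate excess demand. *Journal of Economic Theory* 7.

Moulin, H., and W. Thomson (1988). Can everyone benefit from growth? Two difficulties. *Journal of Mathematical Economics* 17.

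Mudekereza, F. (2025). Robust aggregation of preferences. arXiv preprint.

Savor, P., and M. Wilson (2013). How much do investors care about macroeconomic risk? Evidence from scheduled economic announcements. *Journal of Financial and Quantitative Analysis* 48.

Sonnenschein, H. (1973). Do Walras' identity and continuity characterize the class of community excess demand functions? *Journal of Economic Theory* 6.

Strzalecki, T. (2013). Temporal resolution of uncertainty and recursive models of ambiguity aversion. *Econometrica* 81.

Strzalecki, T., and J. Werner (2011). Efficient allocations under ambiguity. *Journal of Economic Theory* 146.

Wakai, K. (2007). Aggregation under homogeneous ambiguity: A two-fund separation result. *Economic Theory* 30.

Yaari, M. (1987). The dual theory of choice under risk. *Econometrica* 55.
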